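\documentclass[12pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cX}{\mathcal X}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\av}{av}

\title[Conditional inequality with many covariates]{Minimax estimation of trimmed conditional inequality curves with many covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Conditional quantile inequality curves are studied in a linear quantile model for log income with $n$ observations and $d\le n$ covariates, without sparsity. The curves are trimmed at both ends, the covariates have exponential tails, and the conditional densities are Lipschitz and bounded away from zero at the quantiles used. If the coefficients are nondecreasing in the quantile order, then fitting at least $\sqrt n$ regression quantiles jointly under this constraint gives a mean squared error of order at most
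\[
\min\{d/n,\ n^{-1/2}\}+(d/n)^2,
\]
up to logarithms. For log-concave covariates the same bound holds under noncrossing alone, imposed on their whole support. For covariates uniform on a cube the estimator is minimax up to logarithms, and up to constants when $d\le n^{3/4}/\log^2n$. Thus, over a polynomial range of dimensions, further covariates cost almost nothing. With smoother densities, sub-Gaussian errors and a known covariate distribution, a second estimator extends this range towards $d=n$. By contrast, in location models on the cube with $\log^2n\le d=o(n/\log^5n)$, rearranged regression quantiles have risk at least of order $d/n$, and isotonic regression of the coefficients is consistent only if $d=o(\sqrt n)$.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Applied studies often ask how unequal incomes are among people with the same characteristics. A realistic list of such characteristics, covering education, experience, occupation and region, is long. It is therefore important to know how much accuracy is lost by conditioning on many of them.

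Let $Y>0$ be an income, $X\in\R^d$ a vector of covariates, and $Q_x$ the quantile function of $Y$ given $X=x$. Building on Prendergast and Staudte \cite{PS}, Jokiel-Rokita, Pi\k{a}tek and Topolnicki \cite{JPT} introduced the conditional inequality curves
\[
qZ(p;Q_x)=1-\frac{Q_x(p/2)}{Q_x((1+p)/2)},\qquad
qD(p;Q_x)=1-\frac{Q_x(p/2)}{Q_x(1-p/2)}.
\]
The areas under them are the conditional measures $qZI$ and $qDI$. With the logarithmic transformation used in their applications, their model is
\begin{equation}\label{eq:model}
\log Q_x(p)=\beta_0(p)+\beta_1(p)x_1+\dots+\beta_d(p)x_d,
\end{equation}
with nonnegative covariates and nondecreasing coefficients. They applied isotonic regression to each estimated coefficient and proved consistency on trimmed intervals for fixed $d$. They also compared several ways of preventing quantile crossing by simulation. This leaves two questions. How accurately can conditional inequality be estimated? Does the way of enforcing monotonicity affect the rate?

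Existing theory suggests that monotonicity does little. For fixed $d$ and regular models, joint noncrossing estimation \cite{BRW} and rearrangement \cite{CFG} have the same limit laws as ordinary regression quantiles. For growing $d$, regression quantiles have squared error of order $d/n$ \cite{HS,BCCF}. No estimator of $\log Q_x$ can do better, since the model contains Gaussian linear regression.

We show that inequality can be estimated much more accurately than the quantiles which define it. Put
\begin{equation}\label{eq:r}
r_{n,d}=\min\Bigl\{\frac dn,\ \sqrt{\frac{\log(2+d/\sqrt n)}{n}}\Bigr\}.
\end{equation}
All results concern trimmed curves, under the tail and density conditions of Section~\ref{sec:prop}.
\begin{enumerate}[label=(\roman*)]
\item In the model of \cite{JPT}, the jointly constrained estimator on a grid of at least $\sqrt n$ orders has risk $O(r_{n,d}+(d\log^2n/n)^2)$. It is computed by one linear programme, with no penalty or bandwidth. For log-concave covariates, noncrossing on the support suffices, with $\log d$ as the logarithm in \eqref{eq:r}.
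\item For covariates uniform on a cube, every estimator has maximal risk at least of order $r_{n,d}+(d/(n\log n))^2$. Up to logarithms, the minimax risk therefore stays at $n^{-1/2}$ from $d=n^{1/2}$ to $d=n^{3/4}$. For distribution functions of smoothness $s$ with sub-Gaussian tails, it stays there until $d=n^{1-1/(2s)}$.
\item In location models on the cube with $\sqrt n\ll d\ll n/\log^5n$, the usual corrections made after estimation miss this rate. Rearrangement has risk at least of order $d/n$. The isotonic estimator of \cite{JPT} reports maximal inequality in the limit, whatever the true value is.
\end{enumerate}

The reason for (i) is as follows. The curves do not change when all quantile planes are shifted by the same affine function. Modulo this shift, the planes belong to a convex set of small Gaussian width. The difficulty is that the shift has $d+1$ free parameters, whose estimation error enters a nonsmooth loss. The usual linearisation of regression quantiles leaves a remainder of about $(d/n)^{3/4}$, which gives the optimal rate only up to $d\approx n^{2/3}$. Lemma~\ref{lem:key} reduces the relevant remainder to about $d/n$.

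The closest earlier work is by Szendrei, Bhattacharjee and Schaffer \cite{SBS}. They identified noncrossing constraints on a box with a fused lasso constraint and studied the resulting shrinkage numerically. Yang and Tokdar \cite{YT} parametrised noncrossing planes over convex domains. Sign constraints are known to regularise least squares \cite{Me,SH}, and $r_{n,d}$ is the rate of convex aggregation \cite{Ts}. For log-concave covariates we use a comparison theorem of Bizeul and Klartag \cite{BK}, in the sharp form stated in \cite{Bi}.

Section~\ref{sec:est} defines the estimator, and Section~\ref{sec:prop} gives the upper and lower bounds. Section~\ref{sec:other} deals with other methods, and Section~\ref{sec:concl} lists open questions. All proofs are in the Appendix.

\section{Estimation of conditional inequality curves under joint constraints}\label{sec:est}

We observe $n$ independent copies $(X_i,Z_i)$ of $(X,Z)$, where $Z=\log Y$ and $2\le d\le n$. The vector $X$ has support $\cX$ and a nonsingular covariance matrix $\Sigma$. Put
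\[
w(x)=\bigl(1,\Sigma^{-1/2}(x-\E X)\bigr),\qquad W=w(X),\qquad w_i=w(X_i).
\]
We identify $b\in\R^{d+1}$ with the affine function $x\mapsto w(x)^\top b$. Its Euclidean norm then satisfies $\|b\|^2=\E(W^\top b)^2$. From now on $\beta(p)$ denotes the function \eqref{eq:model} in these coordinates.

Let $\cC$ be a known, nonrandom, closed convex cone of affine functions which are nonnegative on $\cX$. There are two main examples.
\begin{itemize}
\item The cone $\cC_+$, for $\cX\subset[0,\infty)^d$, is generated by $1,x_1,\dots,x_d$. It expresses the monotonicity of the coefficients in \eqref{eq:model}.
\item The cone $\cC_{\rm nc}$ consists of all affine functions nonnegative on $\cX$. It expresses noncrossing. For $\cX=[0,1]^d$ it is generated by the $2d$ functions $x_l$ and $1-x_l$.
\end{itemize}
Fix $\eta\in(0,1/4)$, put $\Lambda=[\eta,1-\eta]$, and take equidistant orders $\eta=p_1<\dots<p_m=1-\eta$. Let $\rho_p(u)=u(p-\one\{u<0\})$.

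\begin{definition}
The \textbf{joint estimator} $(\hat\beta(p_1),\dots,\hat\beta(p_m))$ is any measurable minimiser of
\begin{equation}\label{eq:joint}
\sum_{j=1}^m\sum_{i=1}^n\rho_{p_j}(Z_i-w_i^\top b_j)
\quad\text{subject to}\quad b_{j+1}-b_j\in\cC,\quad j<m.
\end{equation}
It is extended to $\Lambda$ by linear interpolation.
\end{definition}

For $\cC_{\rm nc}$ this is the estimator of Bondell, Reich and Wang \cite{BRW} with domain $\cX$. It can be computed in the original coordinates, so $\E X$ and $\Sigma$ need not be known. A minimiser exists when the design has full rank; otherwise any value may be used.

To treat both curves at once, let $p^-=p/2$, and let $p^+=(1+p)/2$ for $qZ$ and $p^+=1-p/2$ for $qD$. With $q_x=\log Q_x$, the curve and the trimmed measure are
\[
\theta(p,x)=1-\exp\{q_x(p^-)-q_x(p^+)\},\qquad
I(x)=\int_{2\eta}^{1-2\eta}\theta(p,x)\,dp.
\]
The trimming is the same as in the consistency theorem of \cite{JPT}. Plug-in curves $\hat\theta$ are truncated to $[0,1]$, which has no effect on noncrossing fits, and $\hat I$ denotes their integral. The risk is
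\[
R(\hat\theta)=\E\int_{2\eta}^{1-2\eta}\{\hat\theta(p,X)-\theta(p,X)\}^2\,dp,
\]
where $X$ is independent of the sample. Clearly $\E\{\hat I(X)-I(X)\}^2\le R(\hat\theta)$.

We measure the size of the cone by an offset Gaussian width, in the spirit of \cite{LRS}. With $G$ standard Gaussian in $\R^{d+1}$, let
\[
T=\operatorname{conv}\bigl(\pm\{b\in\cC:\E W^\top b\le1\}\bigr),\qquad
\Gamma(y)=\sup_{t\in T}(y^\top t-\|t\|^2),\qquad
\eps^2=\E\,\Gamma(G/\sqrt n).
\]

\section{Properties of the estimators of conditional inequality curves}\label{sec:prop}

Fix $A\ge1$ and consider the following conditions.
\begin{enumerate}[label=(A\arabic*)]
\item For all unit vectors $v$ and all $t\ge0$,
\[
P(|W^\top v|>At)\le2e^{-t},\qquad P(\|W\|>A(\sqrt d+t))\le2e^{-t}.
\]
\item $q_x(p)=w(x)^\top\beta(p)$ for all $x\in\cX$ and $p\in\Lambda$.
\item For every $x\in\cX$, the conditional distribution function $F_x$ of $Z$ has an $A$-Lipschitz density $F_x'\le A$, and $F_x'(q_x(p))\ge1/A$ for $p\in\Lambda$.
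\item $\beta(p')-\beta(p)\in\cC$ for $p<p'$ in $\Lambda$.
\end{enumerate}
Condition (A1) holds for sub-Gaussian $W$, with $A$ depending only on the sub-Gaussian constant. By Borell's lemma and Paouris' inequality \cite{Pa}, it also holds for every log-concave $X$, with an absolute $A$. Condition (A4) is automatic for $\cC_{\rm nc}$. Nothing is assumed about the size or sparsity of $\beta(1/2)$.

Below, $C$ and $c$ denote positive constants depending only on $A$, $\eta$ and, where it occurs, $s$.

\begin{theorem}\label{thm:joint}
Under (A1)--(A4), for every $m\ge\sqrt n$, the joint estimator satisfies
\[
R(\hat\theta)\le C\Bigl\{\eps^2+\Bigl(\frac{d\log^2n}{n}\Bigr)^2\Bigr\}.
\]
\end{theorem}

\begin{corollary}\label{cor:cones}
In Theorem~\ref{thm:joint}, $\eps^2$ may be replaced by
\begin{enumerate}[label=(\roman*)]
\item $r_{n,d}$, if $\cC$ is generated by at most $2d$ functions, in particular if $\cC=\cC_+$;
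\item $\min\{d/n,\sqrt{(\log d)/n}\}$, if $X$ is log-concave, for every cone $\cC\subset\cC_{\rm nc}$.
\end{enumerate}
\end{corollary}

The second term of Theorem~\ref{thm:joint} can be reduced under a stronger condition, in which $s\ge2$ is an integer.
\begin{enumerate}[label=(A\arabic*),start=5]
\item Conditions (A2) and (A4) hold for all orders in $(0,1)$. The derivatives $F_x',\dots,F_x^{(s-1)}$ are $A$-Lipschitz and bounded by $A$. Moreover, $\E[\exp\{(Z-\E[Z|X])^2/A^2\}\mid X]\le2$.
\end{enumerate}

\begin{theorem}\label{thm:smooth}
Assume (A1)--(A5) and $\sqrt n\le d\le n/\log^2n$. There is an estimator, depending on $\cC,A,\eta,s$ and the law of $X$, whose risk is at most
\[
C\{r_{n,d}+(d/n)^s\}\qquad\text{and}\qquad C\{\sqrt{(\log d)/n}+(d/n)^s\}
\]
in cases (i) and (ii) of Corollary~\ref{cor:cones}, respectively.
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $X$ be uniform on $[0,1]^d$, and let $\mathcal P_s$ be the class of laws satisfying (A1)--(A5) with $\cC=\cC_+$. If $A$ and $n$ exceed constants depending only on $\eta$ and $s$, then for all $2\le d\le n$
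\begin{align*}
\inf_{\hat\theta}\sup_{\mathcal P_s}R(\hat\theta)&\ge c\Bigl\{r_{n,d}+\Bigl(\frac d{n\log n}\Bigr)^s\Bigr\},\\
\inf_{\hat I}\sup_{\mathcal P_s}\E\{\hat I(X)-I(X)\}^2&\ge c\,r_{n,d}.
\end{align*}
Both infima are taken over all estimators.
\end{theorem}

\begin{remark}
The bounds for $s=2$ also apply to the larger classes defined by (A1)--(A4) on the cube, with either cone. On these classes the joint estimator of the curves is minimax up to logarithms for all $d\le n$. For $d\le n^{3/4}/\log^2n$ it is minimax up to constants, for both curves and measures. On $\mathcal P_s$, both minimax risks are of exact order $r_{n,d}$ for $d\le n^{1-1/(2s)}$.
\end{remark}

\section{Other methods of obtaining monotone estimators}\label{sec:other}

Let $\check\beta(p_j)$ be the ordinary regression quantiles, that is, the minimisers in \eqref{eq:joint} without constraints. We consider five methods, all computed on the grid of Section~\ref{sec:est} and interpolated linearly:
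\begin{enumerate}[label=(\alph*)]
\item $\check\beta$ without correction, called BK in \cite{JPT};
\item sorting the fitted values $w(x)^\top\check\beta(p_j)$ at each $x$, as in \cite{CFG};
\item isotonic regression of these fitted values at each $x$;
\item the programme \eqref{eq:joint} with noncrossing imposed only on the convex hull of $X_1,\dots,X_n$;
\item isotonic regression of each coefficient in the original coordinates \eqref{eq:model}, called IOQR in \cite{JPT}.
\end{enumerate}
The isotonic regressions use unit weights.

Consider the location model $Z=\mu^\top X+\xi$, where $X$ is uniform on $[0,1]^d$. The error $\xi$ is independent of $X$ and has a fixed density $f$ satisfying (A3). Let $q$ be its quantile function. The true curve $\theta(p)$ and the measure $I$ do not depend on $x$. Put
\[
V(p)=\frac{\mathbb B(p)}{f(q(p))},\qquad \psi=\sqrt3\,\E\,\Pi V,
\]
where $\mathbb B$ is a Brownian bridge and $\Pi$ is the projection of $L^2(\Lambda)$ onto the nondecreasing functions.

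\begin{theorem}\label{thm:other}
In this model let $n\to\infty$, $\log^2n\le d=o(n/\log^5n)$ and $\sqrt n\le m\le n$.
\begin{enumerate}[label=(\roman*)]
\item For each of the methods (a)--(d), $\sqrt{n/d}\,\{\hat I(X)-I\}$ converges in law to the nondegenerate normal variable
\begin{equation}\label{eq:normal}
\int_{2\eta}^{1-2\eta}(1-\theta(p))\{V(p^+)-V(p^-)\}\,dp.
\end{equation}
In particular, $\liminf\,(n/d)R(\hat\theta)>0$.
\item The function $\psi$ is strictly increasing. If $d/\sqrt n\to\kappa\in[0,\infty]$, then for method (e)
\[
\hat I(X)\xrightarrow{P}\int_{2\eta}^{1-2\eta}\Bigl[1-(1-\theta(p))\,e^{-\kappa\{\psi(p^+)-\psi(p^-)\}}\Bigr]dp.
\]
The limit equals $I$ if and only if $\kappa=0$. For $\kappa=\infty$ it is the largest possible value, $1-4\eta$.
\end{enumerate}
\end{theorem}

For example, let $d$ be of order $n^{0.7}$. The risk of the joint estimator is $O(\sqrt{\log n/n})$. Methods (a)--(d) have risk at least of order $n^{-0.3}$, and method (e) is inconsistent. The result for (d) shows that the gain depends on using the model outside the convex hull of the data.

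\section{Conclusions and open questions}\label{sec:concl}

Under the conditions of Section~\ref{sec:prop}, monotonicity in the quantile order changes the rate at which conditional inequality can be estimated. Joint estimation obtains this gain, whereas the corrections in Section~\ref{sec:other} do not.

Several questions remain. When the term involving a power of $d/n$ dominates, the bounds for the curves differ by logarithmic factors, and the minimax rate for the measures is not determined. The estimator of Theorem~\ref{thm:smooth} uses an exhaustive search, so a practical replacement would be useful. We have not treated untrimmed curves, stepwise methods \cite{WL}, or the smoothed loss of \cite{JPT}.

\section{Appendix}

Standard concentration, symmetrisation and covering inequalities are used in the forms given in \cite{Ve}. ``With high probability'' (w.h.p.) means with probability at least $1-C/n$. Put
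\[
D=d+\log^2n,\qquad \delta=\frac{D\log^2n}{n},\qquad h=C_0\sqrt{\frac{D\log n}{n}},\qquad \chi(u)=\min(u^2,u),
\]
where the constant $C_0$ is chosen in \eqref{eq:tau}. Note that $h^2\log n=C_0^2\delta$.

By (A1) and the Paley--Zygmund inequality,
\begin{equation}\label{eq:PZ}
\E\min(|W^\top v|,1)\ge c\qquad\text{for }\|v\|=1.
\end{equation}
Hence $\|b\|\le C\,\E W^\top b$ on $\cC$, and $T$ lies in a ball of radius $C$. By (A3), $1/A\le q_x'\le A$ on $\Lambda$, so $\beta$ is $A$-Lipschitz. An increment of $\beta$, normalised to have mean one, belongs to $T$ and has norm at least one. Therefore $\eps^2\ge c/n$.

\subsection{Proof of Theorem \ref{thm:joint}}

It suffices to show that $R(\hat\theta)\le C(\eps^2+\delta^2)$. Since the loss is at most one, we may assume that $\delta$ is below a small constant. The proof uses four lemmas.

\begin{lemma}\label{lem:design}
Let $\hat\Sigma=n^{-1}\sum_iw_iw_i^\top$. If $D\log n/n$ is small enough, then w.h.p., for all unit vectors $v$ and all $N\subset\{1,\dots,n\}$,
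\begin{gather}
\max_i\|w_i\|^2\le CD,\qquad \|\hat\Sigma-\mathrm{Id}\|\le C\sqrt{D\log n/n}\le\tfrac12,\label{eq:D1}\\
\frac1n\sum_i|w_i^\top v|\ge c,\qquad \sum_{i\in N}|w_i^\top v|\le C(|N|+D)\log n.\label{eq:D2}
\end{gather}
\end{lemma}

\begin{proof}
The first bound follows from (A1) with $t=2\log n$. Truncating $W$ at this level changes its second moment matrix by at most $C/n$. The matrix Bernstein inequality then gives the second bound.

By symmetrisation and contraction, the empirical mean of $\min(|W^\top v|,1)$ has expected uniform deviation at most $C\sqrt{d/n}$. The third bound follows from \eqref{eq:PZ} and the bounded differences inequality.

Finally, $\E\exp(|W^\top v|/2A)\le3$. For fixed $N$ and $v$, the last sum therefore exceeds $2A(2|N|+t)$ with probability at most $e^{-t}$. Take $t=(|N|+2)\log n+2(d+1)$, and use a union bound over $N$ and a $1/2$-net of the sphere. The net suffices because the sum is a seminorm in $v$.
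\end{proof}

From now on we condition on a design satisfying \eqref{eq:D1} and \eqref{eq:D2}. Write $F_i=F_{X_i}$, $q_i=q_{X_i}$ and $f_i(p)=F_i'(q_i(p))$. The variables $U_i=F_i(Z_i)$ are independent and uniform. Define
\begin{gather*}
L_p(a)=\frac1n\sum_i\rho_p(Z_i-q_i(p)-w_i^\top a),\qquad
J_p=\frac1n\sum_if_i(p)w_iw_i^\top,\\
\Psi_p(a)=\frac1n\sum_iw_i\bigl(p-\one\{Z_i\le q_i(p)+w_i^\top a\}\bigr),\qquad S_p=\Psi_p(0).
\end{gather*}
The vector $-\Psi_p(a)$ is a subgradient of $L_p$ at $a$. The eigenvalues of $J_p$ lie in $[c,C]$.

For $p\in\Lambda$ let $N_p=\{i:|U_i-p|\le h\}$. For each fixed $p$, w.h.p. $|N_p|\le4nh$. On that event, for all real numbers $y_i$,
\begin{equation}\label{eq:sums}
\Bigl\|\frac1n\sum_iw_iy_i\Bigr\|\le C\max_i|y_i|,\qquad
\Bigl\|\frac1n\sum_{i\in N_p}w_iy_i\Bigr\|\le Ch\log n\,\max_i|y_i|.
\end{equation}
The first inequality uses only \eqref{eq:D1}. In particular, $\|\Psi_p(a)\|\le C$ always holds.

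\begin{lemma}\label{lem:unif}
Let $\tilde\Psi_p=\Psi_p-\E\Psi_p$, the expectation being taken at a fixed argument. W.h.p., for all $p\in\Lambda$ and $\|a\|,\|b\|\le2$,
\begin{gather}
\|\tilde\Psi_p(a)-\tilde\Psi_p(b)\|\le C\bigl(\sqrt{\delta\|a-b\|}+\delta\bigr),\label{eq:osc}\\
\|\Psi_p(a)\|\le C(\|a\|+\sqrt\delta),\qquad
\|\Psi_p(a)-\Psi_p(b)\|\le C(\|a-b\|+\delta).\label{eq:lip}
\end{gather}
On the same event, for all $p\in\Lambda$, $\|a\|\le c$ and $b\in\R^{d+1}$,
\begin{equation}\label{eq:curv}
L_p(b)-L_p(a)+\Psi_p(a)^\top(b-a)\ge c\,\chi(\|b-a\|)-C\delta^2.
\end{equation}
\end{lemma}

\begin{proof}
We have $\tilde\Psi_p(a)=-H(\beta(p)+a)$, where
\[
H(b)=\frac1n\sum_iw_i\bigl(\one\{Z_i\le w_i^\top b\}-F_i(w_i^\top b)\bigr).
\]
All relevant arguments of $H$ lie in a ball of radius $C$ about $\beta(1/2)$. Take an $n^{-2}$-net of this ball with at most $\exp(CD\log n)$ points.

Fix net points $b,b'$ and a unit vector $v$. By \eqref{eq:D2}, for a suitable $C'$, at most $D$ indices satisfy $|w_i^\top v|>C'\log n$. They contribute at most $C\delta$ to $v^\top(H(b)-H(b'))$. Before division by $n$, the other summands are bounded by $C\log n$, and their variances sum to at most
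\[
C\log n\sum_i|w_i^\top v|\,|w_i^\top(b-b')|\le Cn\log n\,\|b-b'\|.
\]
Apply Bernstein's inequality with a union bound over $b,b'$ and a $1/2$-net of vectors $v$. This gives $\|H(b)-H(b')\|\le C(\sqrt{\delta\|b-b'\|}+\delta)$ on the net. Hoeffding's inequality similarly gives $\|H(b)\|\le C\sqrt\delta$ there.

Moving a point to its nearest net point $b$ can change only the indicators with $|Z_i-w_i^\top b|\le1/n$. Their number has mean at most $2A$. By Chernoff's inequality, w.h.p. it is at most $CD\log n$ for all net points. By \eqref{eq:D2}, the move changes $H$ by at most $C\delta$. This proves \eqref{eq:osc}. Since $\E\Psi_p$ is $C$-Lipschitz and vanishes at zero, \eqref{eq:lip} follows too.

For \eqref{eq:curv}, write $b=a+uv$ with $u\ge0$ and $\|v\|=1$. By (A3), $F_i'\ge1/(2A)$ within distance $1/(2A^2)$ of $q_i(p)$. Let $N=\{i:|w_i^\top a|\le1/(4A^2)\}$. Its complement has at most $Cn\|a\|^2$ elements. For small $\|a\|$, \eqref{eq:D2} and the Cauchy--Schwarz inequality give $n^{-1}\sum_{i\in N}|w_i^\top v|\ge c$. Moreover, $\chi(y)\ge\gamma y-\gamma^2$ for $0<\gamma\le1$. Thus, for $0\le t\le1$,
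\[
v^\top\{\E\Psi_p(a)-\E\Psi_p(a+tv)\}\ge\frac{ct}{n}\sum_{i\in N}\chi(|w_i^\top v|)\ge ct.
\]
For $u\le1$, the left side of \eqref{eq:curv} is therefore at least
\[
\int_0^u(ct-C\sqrt{\delta t}-C\delta)\,dt\ge c'u^2-C'\delta^2.
\]
That side is convex in $u$ and vanishes at zero. For $u>1$ it is thus at least $u(c'-C'\delta^2)\ge c'u/2$.
\end{proof}

\begin{lemma}\label{lem:gauss}
The function $\Gamma$ is convex and even, and
\[
0\le\Gamma(y)\le\|y\|^2/4,\qquad \Gamma(ty)\le t^2\Gamma(y)\ \ (t\ge1),\qquad \Gamma(y+z)\le2\Gamma(y)+2\Gamma(z).
\]
If $y_1,\dots,y_n$ are independent, centred and bounded by $M$, and $B$ is a fixed square matrix, then
\[
\E\,\Gamma\Bigl(\frac1nB\sum_iw_iy_i\Bigr)\le(1+4M^2\|B\|^2)\,\eps^2.
\]
\end{lemma}

\begin{proof}
The first assertions follow from the definition, the inclusion $T/t\subset T$ and convexity. Each $y_i$ is dominated in the convex order by $M$ times a random sign, and hence by $M\sqrt{\pi/2}$ times a standard normal variable. After these replacements, the sum is Gaussian with covariance at most $4M^2\|B\|^2n^{-1}\mathrm{Id}$. It is therefore dominated in the convex order by $2M\|B\|G/\sqrt n$.
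\end{proof}

We now define the common shift. Let $\nu$ be the uniform distribution on $\Lambda$, and put
\[
\varphi(u)=\int(p-\one\{u\le p\})\,d\nu(p),\qquad
\bar J=\int J_p\,d\nu(p),\qquad
a^*=\frac1n\bar J^{-1}\sum_iw_i\varphi(U_i).
\]
This is the kind of linear term that arises in composite quantile regression \cite{ZY}. The function $\varphi$ has mean zero, is bounded by one and is $2$-Lipschitz. It is piecewise affine with knots $\eta$ and $1-\eta$.

Let $K_{ik}=w_i^\top\bar J^{-1}w_k/n$. By \eqref{eq:D1}, both $|K_{ii}|$ and $\sum_kK_{ik}^2$ are at most $CD/n$. By Hoeffding's inequality we can choose $C_0$ so that, for any independent centred $y_k$ bounded by one,
\begin{equation}\label{eq:tau}
\max_i\Bigl|\sum_kK_{ik}y_k\Bigr|\le\frac hA\quad\text{w.h.p.},\qquad
\E\max_i\Bigl|\sum_kK_{ik}y_k\Bigr|^2\le Ch^2.
\end{equation}
In particular, w.h.p. $\max_i|w_i^\top a^*|\le h/A$, and hence $\|a^*\|\le Ch$.

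\begin{lemma}\label{lem:key}
We have
\begin{enumerate}[label=(\roman*)]
\item $\|\int\Psi_p(a^*)\,d\nu(p)\|\le C\delta$ w.h.p.;
\item $\E\,\Gamma(\Psi_p(a^*))\le C(\eps^2+\delta^2)$ for every $p\in\Lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $t_i=w_i^\top a^*$ and $U_i'=F_i(Z_i-t_i)$. The integral equals $n^{-1}\sum_iw_i\varphi(U_i')$. W.h.p., for all $i$, we have $|U_i'-U_i|\le h$ and $U_i'=U_i-F_i'(Z_i)t_i+O(h^2)$. Unless $i\in N_\eta\cup N_{1-\eta}$, the function $\varphi$ is affine between $U_i$ and $U_i'$. Thus
\[
\varphi(U_i')=\varphi(U_i)-\varphi'(U_i)F_i'(Z_i)t_i+O(h^2)+O(h)\one\{i\in N_\eta\cup N_{1-\eta}\}.
\]
By \eqref{eq:sums}, the integral is $(\bar J-\hat J)a^*+O(\delta)$, where
\[
\hat J=\frac1n\sum_i\varphi'(U_i)F_i'(Z_i)w_iw_i^\top.
\]
Since $\E\hat J=\bar J$, the matrix Bernstein inequality gives $\|\hat J-\bar J\|\le Ch$ w.h.p. Together with $\|a^*\|\le Ch$, this proves (i).

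(ii) The obstacle is the dependence between $a^*$ and the indicators in $\Psi_p$. We first remove from $a^*$ the exact positions of the $U_i$ near $p$. Let $\cF$ be generated by the set $N_p$ and the variables $U_i$, $i\notin N_p$. Given $\cF$, the other $U_i$ are independent and uniform on $[p-h,p+h]$. Let $\varphi^\circ$ be $\varphi$ with its values on this interval replaced by their average, and put
\[
a^\circ=\frac1n\bar J^{-1}\sum_kw_k\varphi^\circ(U_k).
\]
The vector $a^\circ$ is $\cF$-measurable. The variables $(\varphi-\varphi^\circ)(U_k)$ are independent, centred and bounded by $Ch$, so
\[
\E\|a^*-a^\circ\|^2\le Ch^2D/n\le C\delta^2.
\]
Exceptional events contribute at most $C/n\le C\eps^2$ to the expectation in (ii), because $\Psi_p$ is bounded. By \eqref{eq:lip}, \eqref{eq:tau} and Lemma~\ref{lem:gauss}, it suffices to prove (ii) with $a^\circ$ in place of $a^*$.

Now put
\[
t_i=w_i^\top a^\circ,\qquad \Delta_i=F_i(q_i(p)+t_i)-p,\qquad y_i=\one\{U_i\le p+\Delta_i\}-\one\{U_i\le p\}.
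\]
The $\cF$-measurable event $\max_i|t_i|\le h/A$ holds w.h.p. On this event,
\[
|\Delta_i|\le h,\qquad \Delta_i=f_i(p)t_i+O(h^2),\qquad \E[y_i|\cF]=\frac{\Delta_i}{2h}\one\{i\in N_p\}.
\]
Let $\zeta_i=\one\{i\in N_p\}/(2h)-1$. This is a centred function of $U_i$. By \eqref{eq:sums}, w.h.p.,
\begin{equation}\label{eq:split}
\Psi_p(a^\circ)=S_p-J_pa^\circ-\frac1n\sum_iw_i(y_i-\E[y_i|\cF])-\frac1n\sum_iw_if_i(p)\zeta_it_i+O(\delta).
\end{equation}
Lemma~\ref{lem:gauss} bounds $\E\Gamma$ of each of the first three terms by $C\eps^2$. For the second term take $B=J_p\bar J^{-1}$, and for the third condition on $\cF$.

In the fourth term substitute $t_i=\sum_kK_{ik}\varphi^\circ(U_k)$. By \eqref{eq:sums}, the part with $k=i$ has norm at most $C(D/n)\log n\le C\delta$ w.h.p. We treat the part with $k\ne i$ by the usual decoupling argument \cite[Section 6.1]{Ve}. It is the average of $4\Xi_N$ over all subsets $N\subset\{1,\dots,n\}$, where
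\[
\Xi_N=\frac1n\sum_{i\in N}w_if_i(p)\zeta_it_i^N,\qquad t_i^N=\sum_{k\notin N}K_{ik}\varphi^\circ(U_k).
\]
Given $(U_k)_{k\notin N}$, the variables $f_i(p)\zeta_it_i^N$, $i\in N$, are independent, centred and bounded by $C\max_i|t_i^N|/h$. Lemma~\ref{lem:gauss} and \eqref{eq:tau} give
\[
\E\,\Gamma(4\Xi_N)\le C\bigl(1+h^{-2}\E\max_i|t_i^N|^2\bigr)\eps^2\le C\eps^2.
\]
By convexity the same bound holds for the average over $N$. Combining the terms of \eqref{eq:split} by Lemma~\ref{lem:gauss} proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:joint}]
Write $\av$ for the average over $j=1,\dots,m$, and put
\[
g_j=\hat\beta(p_j)-\beta(p_j)-a^*,\qquad u_j=\|g_j\|,\qquad \Psi_j=\Psi_{p_j}(a^*),\qquad\bar\Psi=\av\Psi_j.
\]
By (A4), the sequence $\beta(p_j)+a^*$ is feasible in \eqref{eq:joint}. Hence \eqref{eq:curv} and \eqref{eq:lip} give, w.h.p.,
\begin{equation}\label{eq:basic}
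c\av\chi(u_j)\le\av\Psi_j^\top g_j+C\delta^2,\qquad \max_j\|\Psi_j\|\le C\sqrt\delta.
\end{equation}
Let $u_k$ be the smallest of the $u_j$. For small $\delta$, \eqref{eq:basic} forces $u_k\le1$, so $u_k^2\le\av\chi(u_j)$. We decompose
\[
\av\Psi_j^\top g_j=\bar\Psi^\top g_k+\av\Psi_j^\top(g_j-g_k).
\]
Let $M=2A+2$, and let $\gamma\in(0,1/M)$ be a small constant.

The multiplier of each $w_i$ in $\Psi_p(a^*)$ has total variation at most two as a function of $p$. Lemma~\ref{lem:key}(i) and \eqref{eq:sums} thus give $\|\bar\Psi\|\le C(\delta+1/m)$ w.h.p. Consequently,
\[
\bar\Psi^\top g_k\le\gamma\av\chi(u_j)+C(\delta^2+m^{-2})/\gamma.
\]
If $u_j>1$, then $\Psi_j^\top(g_j-g_k)\le C\sqrt\delta\,\chi(u_j)$. If $u_j\le1$, then $\hat\beta(p_j)-\hat\beta(p_k)$ and $\beta(p_j)-\beta(p_k)$ lie in $\pm\cC$ and have norms at most $A+2$ and $A$. Hence $g_j-g_k\in MT$, and
\[
\Psi_j^\top(g_j-g_k)\le\gamma M^2\,\Gamma\Bigl(\frac{\Psi_j}{\gamma M}\Bigr)+\gamma\|g_j-g_k\|^2\le\frac{\Gamma(\Psi_j)}{\gamma}+4\gamma\chi(u_j).
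\]
For small $\gamma$ and $\delta$, the terms containing $\chi$ are absorbed by the left side of \eqref{eq:basic}. Thus w.h.p.
\[
\av\chi(u_j)\le C\{\av\Gamma(\Psi_j)+\delta^2+m^{-2}\}.
\]
Lemma~\ref{lem:key}(ii) and $m^{-2}\le1/n$ now yield
\begin{equation}\label{eq:shape}
\E\av\min(u_j^2,1)\le C(\eps^2+\delta^2).
\end{equation}

Between grid points, $g(p)=\hat\beta(p)-\beta(p)-a^*$ is a convex combination of two neighbouring $g_j$, up to $O(1/m)$. The shift $a^*$ cancels in the curves, and $t\mapsto(1-e^{-t})_+$ is $1$-Lipschitz with values in $[0,1]$. Integrating over the new covariate gives
\begin{equation}\label{eq:plug}
\E_X\{\hat\theta(p,X)-\theta(p,X)\}^2\le\min\{1,\|g(p^+)-g(p^-)\|^2\}.
\end{equation}
Integrate over $p$ and apply \eqref{eq:shape}. The designs excluded by Lemma~\ref{lem:design} add at most $C/n$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:cones}}\label{sec:cor}

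In both cases $\Gamma(y)\le\|y\|^2/4$ gives $\eps^2\le d/n$.

(i) The set $T$ is the convex hull of at most $4d$ vectors of norm at most $C$. We use Maurey's sampling argument. Let $T_k$ be the set of averages of $k$ of these vectors, with repetitions allowed. Then $\log|T_k|\le k\log\{e(1+4d/k)\}$. Each $t\in T$ is the mean of a random $t'\in T_k$ with $\E\|t'-t\|^2\le C/k$. Hence
\[
\Gamma(y)\le C/k+\max_{t\in T_k}(y^\top t-\|t\|^2).
\]
Since $\E\exp\{2n(G^\top t/\sqrt n-\|t\|^2)\}=1$, we obtain $\eps^2\le C/k+\log|T_k|/(2n)$. Put $\ell=\log(2+d/\sqrt n)$ and $k=\lceil\sqrt{n/\ell}\rceil$. Both terms are then at most $C\sqrt{\ell/n}$.

(ii) We use the following result \cite[Theorem 1.2]{Bi}. If $\tilde X$ is a centred log-concave vector in $\R^d$, $d\ge2$, with identity covariance, and $G'$ is standard Gaussian, then
\[
\E H(G')\le C\sqrt{\log d}\ \E H(\tilde X)
\]
with an absolute constant, for every finite, nonnegative, convex and positively homogeneous function $H$. This is the inequality of \cite{BK}, combined with the third-moment bound of \cite{CK,Le}.

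Write $W=(1,\tilde X)$ and take $H(y)=\sup\{-y^\top b':(b_0,b')\in\cC,\ b_0\le1\}$. Functions in $\cC$ are nonnegative on $\cX$, so $H(\tilde X)\le1$ almost surely. With $G=(G_0,G')$,
\[
\sqrt n\,\eps^2\le\E\sup_{t\in T}G^\top t\le\E|G_0|+2\E H(G')\le C\sqrt{\log d}.\qed
\]

\subsection{Proof of Theorem \ref{thm:smooth}}

We may assume that $n$ is large. Let $\sigma^2$ be the first term of the asserted bound. The set $T$ has a $C\sigma$-net with at most $\exp(Cn\sigma^2)$ points. In case (i) it is the set $T_k$ of Section~\ref{sec:cor}, since $d\ge\sqrt n$. In case (ii) it exists by Sudakov's inequality.

By (A5), $\E[Z|X]=W^\top\mu$ with $\mu=\int_0^1\beta(u)\,du$. Fix $p\in\Lambda$ and put
\[
g_p=\beta(p)-\mu=\int_0^p\{\beta(p)-\beta(u)\}\,du-\int_p^1\{\beta(u)-\beta(p)\}\,du.
\]
Both integrals belong to $\cC$ and have means at most $\E|Z-q_X(p)|\le C$. Thus $g_p\in CT$. Let $\mathcal G$ be a $C\sigma$-net of this set with $\log|\mathcal G|\le Cn\sigma^2$.

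We correct for the estimation of $\mu$ by a finite-difference version of the Taylor expansion with independent preliminary estimators used in \cite{KL}. There are weights $c_t$, indexed by $t\in\{0,\dots,s-1\}^{s-1}$ and depending only on $s$, such that every polynomial $\pi$ of degree less than $s$ satisfies
\begin{equation}\label{eq:weights}
\begin{split}
\sum_tc_t\,\pi\Bigl(y_0+\sum_{k=1}^{s-1}t_k(y_k-y_0)\Bigr)
&=\sum_{j=0}^{s-1}\frac{\pi^{(j)}(y_0)}{j!}\prod_{k=1}^j(y_k-y_0)\\
&=\pi(0)+\sum_{k=1}^{s-1}y_k\,\pi_k(y_0,\dots,y_{k-1}).
\end{split}
\end{equation}
Here the $\pi_k$ are polynomials whose coefficients depend linearly on those of $\pi$. For the first equality, regard the composition on the left as a polynomial in $t$. The middle expression is a fixed combination of its mixed derivatives at zero, and these are linear functions of its values on the grid. The second equality follows by telescoping: the middle expression is affine in each of $y_1,\dots,y_{s-1}$ and equals $\pi(0)$ when they all vanish.

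Split the sample into $s+1$ nearly equal parts. Let $\hat\mu_0,\dots,\hat\mu_{s-1}$ be the least squares estimators from the first $s$ parts, and put $e_k=\hat\mu_k-\mu$. Condition on the designs of these parts, which satisfy \eqref{eq:D1} w.h.p. The vectors $e_k$ are then independent, and $\E\exp(u^\top e_k)\le\exp(C\|u\|^2/n)$ for all $u$. In particular, $\max_k\|e_k\|\le C\sqrt{d/n}\le1$ w.h.p.

Put $\hat\mu(t)=\hat\mu_0+\sum_kt_k(\hat\mu_k-\hat\mu_0)$. Let $\hat H(g)$ be the average, over the last part of the sample, of
\[
w_i\Bigl(p-\sum_tc_t\one\{Z_i\le w_i^\top(\hat\mu(t)+g)\}\Bigr),
\]
and let $H(g)=\E\,W\{p-F_X(W^\top(\mu+g))\}$.

Fix $g$ and a unit vector $v$. Apply \eqref{eq:weights}, with $y_k=W^\top e_k$, to the Taylor polynomial at zero of $y\mapsto F_X(W^\top(\mu+g)+y)$. By (A5) and the moment bounds implied by (A1),
\[
v^\top\bigl\{\E[\hat H(g)\mid e_0,\dots,e_{s-1}]-H(g)\bigr\}=\sum_{k=1}^{s-1}e_k^\top u_k+O(\max_k\|e_k\|^s).
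\]
Here $u_k=-\E_X[W(W^\top v)\pi_k]$ depends only on $e_0,\dots,e_{k-1}$. It has norm at most $C$ when these vectors have norm at most one. Apply the sub-Gaussian bound conditionally to each $e_k^\top u_k$, and Bernstein's inequality to the last part of the sample. A union bound, together with $n\sigma^2\ge c\sqrt n$, shows that w.h.p.
\begin{equation}\label{eq:tests}
|(g'-g)^\top\{\hat H(g)-H(g)\}|\le C\tau\|g'-g\|\quad\text{for all }g,g'\in\mathcal G,
\end{equation}
where $\tau=\sigma+(d/n)^{s/2}$.

Let $\hat g_p$ minimise $\max_{g'\in\mathcal G\setminus\{g\}}|(g'-g)^\top\hat H(g)|/\|g'-g\|$ over $g\in\mathcal G$, with ties broken in a fixed order. For $\|a\|\le C$, (A3) and \eqref{eq:PZ} give
\[
\|H(g_p+a)\|\le A\|a\|,\qquad -a^\top H(g_p+a)\ge c\,\E\chi(|W^\top a|)\ge c\|a\|^2.
\]
Choose $g^*\in\mathcal G$ within $C\sigma$ of $g_p$. By \eqref{eq:tests}, the criterion is at most $C\tau$ at $g^*$, and hence also at $\hat g_p$. With $a=\hat g_p-g_p$, another use of \eqref{eq:tests} gives
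\[
c\|a\|^2-C\sigma\|a\|\le(g^*-\hat g_p)^\top H(\hat g_p)\le C\tau(\|a\|+\sigma).
\]
Thus $\|\hat g_p-g_p\|\le C\tau$ w.h.p., for each $p$. Estimate $q_x(p^+)-q_x(p^-)$ by $w(x)^\top(\hat g_{p^+}-\hat g_{p^-})$. The theorem follows as in \eqref{eq:plug}. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

\emph{The term $r_{n,d}$.} It is enough to consider the measure, since an estimator of the curve yields one of the measure with no larger risk. Let $Z=(1+\gamma^\top X)\xi$, where $\xi$ is standard normal and independent of $X$, $\gamma_l\ge0$ and $\sum_l\gamma_l\le1$. These laws belong to $\mathcal P_s$ for large $A$. The value $I(x)$ is a function of the scale $1+\gamma^\top x\in[1,2]$, with derivative at least $c$.

For two parameters put $\Delta^2=\E\{(\gamma-\gamma')^\top X\}^2$. The squared $L^2$ distance between the two measures is at least $c\Delta^2$. The Kullback--Leibler divergence between the two samples is at most $Cn\Delta^2$. For $d<4$, Le Cam's method with $\gamma=0$ and $\gamma'=(n^{-1/2},0,\dots,0)$ gives the bound.

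For $d\ge4$, let $\ell=\log(2+d/\sqrt n)$ and $k=\lfloor\min(d/4,\sqrt{n/\ell})\rfloor$. Then $\log(d/k)$ is of order $\ell$. By \cite[Lemma 4.10]{Ma}, there are at least $e^{ck\ell}$ subsets of $\{1,\dots,d\}$ of size $k$ whose symmetric differences have size at least $k/2$. Let $\gamma$ range over their indicator vectors multiplied by $c_1\sqrt{\ell/n}$, where $c_1\le1$. The coordinate sums are equal and at most one. Thus $\Delta^2=\|\gamma-\gamma'\|^2/12$, which is of order $c_1^2k\ell/n$. For small $c_1$, Fano's lemma gives the lower bound $ck\ell/n\ge c\,r_{n,d}$.

\medskip
\emph{The second term.} We may assume that $d\ge\sqrt n$, since otherwise the first term dominates. The construction exploits the fact that estimation of the location blurs the error distribution; compare the deconvolution approach of \cite{EP}.

Let $\omega^2=C_1n\log n/d$, with $C_1$ large. Put $Z=\tilde X^\top\mu+\xi$, where $\tilde X_l=\sqrt{12}(X_l-1/2)$ and $\xi$ is independent of $X$. Under the null hypothesis, $\xi$ has the standard normal density $\phi$. Under the alternative, it has the density
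\[
\phi(z)\,\frac{1+\omega^{1-s}\cos\omega z}{1+\omega^{1-s}e^{-\omega^2/2}}.
\]
For large $A$, both laws belong to $\mathcal P_s$ for every $\mu$. Their curves depend on neither $\mu$ nor $x$.

Two integrations by parts show that the distribution functions differ by $\omega^{-s}\phi(z)\sin\omega z+O(\omega^{-s-1})$. If $z_u$ is the normal quantile, the alternative quantile is therefore
\[
z_u-\omega^{-s}\sin(\omega z_u)+O(\omega^{-s-1}),\qquad\text{uniformly for }u\in\Lambda.
\]
As $\omega\to\infty$, the mean of $\{\sin(\omega z_{p^+})-\sin(\omega z_{p^-})\}^2$ over $[2\eta,1-2\eta]$ has a positive limit, by the Riemann--Lebesgue lemma. For $qD$ the limit is $2$, because $z_{p^+}=-z_{p^-}$. For $qZ$ it is $1$, because $z_{p^+}$, $z_{p^-}$ and $z_{p^+}\pm z_{p^-}$ are nonconstant analytic functions. Hence the squared distance between the curves is at least $c\omega^{-2s}$.

Give $\mu$ the prior $N(0,\mathrm{Id}/n)$ under both hypotheses. By Le Cam's method, it remains to show that the total variation distance between the two mixtures tends to zero.

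Let $\mathbf X$ be the $n\times d$ matrix of standardised covariates. The event $\Omega=\{\|\mathbf X\|^2\le Cn\}$ has probability tending to one. Put $M=(\mathrm{Id}+\mathbf X\mathbf X^\top/n)^{-1}$. On $\Omega$,
\[
M\succeq c\,\mathrm{Id},\qquad \mathrm{Id}-M\succeq c\,\mathbf X\mathbf X^\top/n.
\]
Let $\xi$ now denote the vector of errors. The likelihood ratio $\mathcal L$ of the mixtures is at most the null conditional expectation, given the data, of
\[
\prod_{i=1}^n(1+\omega^{1-s}\cos\omega\xi_i)=\sum_{k\in\{-1,0,1\}^n}(\omega^{1-s}/2)^{\|k\|^2}e^{\mathrm i\omega k^\top\xi}.
\]
Take two conditionally independent copies $\xi,\xi'$ given the data. Given $\mathbf X$, they are jointly Gaussian, each standard, with cross-covariance $M$. The variance of $k^\top\xi-l^\top\xi'$ equals
\[
(k-l)^\top M(k-l)+k^\top(\mathrm{Id}-M)k+l^\top(\mathrm{Id}-M)l.
\]
Since $\omega^{1-s}\le\omega^{-1}$, on $\Omega$ we obtain
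\[
\E_0[\mathcal L^2|\mathbf X]\le\sum_{k,l}(2\omega)^{-\|k\|^2-\|l\|^2}\exp\bigl\{-c\omega^2(\|k-l\|^2+\|\mathbf X^\top k\|^2/n)\bigr\}.
\]
The sum over $l$ factorises. For large $C_1$, a coordinate with $k_i=0$ contributes at most $1+n^{-2}$. A coordinate with $k_i\ne0$ contributes at most $(2\omega)^{-1}+2e^{-c\omega^2}\le\omega^{-1}$. Thus
\[
\E_0[\mathcal L^2\one_\Omega]\le e^{1/n}\sum_k(2\omega^2)^{-\|k\|^2}\,\E\exp(-c\omega^2\|\mathbf X^\top k\|^2/n).
\]
For $k\ne0$, the coordinates of $\mathbf X^\top k/\|k\|$ are independent, with second moment one and fourth moment at most three. Each such coordinate $\zeta$ satisfies $\E e^{-t\zeta^2}\le1-t+3t^2/2\le e^{-t/2}$ for $0\le t\le1/3$. The last expectation is therefore at most $\exp\{-c\omega^2d\|k\|^2/(2n)\}+e^{-d/6}$. Summing over $k$ gives
\[
\E_0[\mathcal L^2\one_\Omega]\le e^{1/n}\Bigl[\exp\bigl(n\omega^{-2}n^{-cC_1/2}\bigr)+\exp\Bigl(\frac d{C_1\log n}-\frac d6\Bigr)\Bigr]=1+o(1),
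\]
uniformly for $\sqrt n\le d\le n$. Since $\E_0[\mathcal L|\mathbf X]=1$ and $P(\Omega)\to1$, it follows that $\E_0|\mathcal L-1|\to0$. \qed

\subsection{Proof of Theorem \ref{thm:other}}

All five estimated curves are invariant under changes of $\mu$, so let $\mu=0$. Put $\sigma=\sqrt{d/n}$ and $\lambda(p)=S_p/f(q(p))$.

By Hoeffding's inequality, $\max_{i,j}|w_i^\top\lambda(p_j)|\le Ch$ w.h.p., and hence $\max_j\|\lambda(p_j)\|\le Ch$. We have $J_p=f(q(p))\hat\Sigma$ and $\E\Psi_p(a)=-J_pa+O(\max_i|w_i^\top a|^2)$. Thus \eqref{eq:D1} and \eqref{eq:osc} give, w.h.p. and uniformly in $j$,
\begin{equation}\label{eq:score}
\Psi_{p_j}(\lambda(p_j))=(\mathrm{Id}-\hat\Sigma)S_{p_j}+O(\sqrt{\delta h}+\delta)=O(\sqrt{\delta h})=o(\sigma).
\end{equation}
The last step uses $D\le2d$ and $d\log^5n=o(n)$. Applying \eqref{eq:curv} with $a=\lambda(p_j)$ and $b=\check\beta(p_j)-\beta(p_j)$ yields
\begin{equation}\label{eq:bahadur}
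\max_j\|\check\beta(p_j)-\beta(p_j)-\lambda(p_j)\|=o_P(\sigma).
\end{equation}

Identify a vector indexed by the grid with a step function on $m$ equal cells of $\Lambda$. Sorting then becomes increasing rearrangement, and isotonic regression becomes $\Pi$. If such step functions converge in $L^2(\Lambda)$, their linear interpolants have the same limit. Indeed, this holds for the cell averages of a Lipschitz function, and the interpolation maps are uniformly bounded. Discretising $q$ causes an error $O(1/m)=o(\sigma)$.

Consider the processes $V_{n,0}=W^\top\lambda/\sigma$ and $V_{n,l}=\sqrt n\,\lambda_l$, $1\le l\le d$. Each has the form
\[
\frac1{\sqrt n}\sum_iy_i\,\frac{p-\one\{U_i\le p\}}{f(q(p))}.
\]
Given $W$, the multipliers $y_i$ are i.i.d., independent of the $U_i$, and have bounded fourth moments. Their second moment is $\|W\|^2/d\to_P1$ for $l=0$, and one otherwise. The increments of the processes have second moments at most $C|p-p'|$. Lyapunov's theorem and approximation on a finite grid therefore give convergence in law in $L^2(\Lambda)$:
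\begin{equation}\label{eq:clt}
V_{n,0}\Rightarrow V,\qquad (V_{n,1},V_{n,2})\Rightarrow(V,V'),
\end{equation}
where $V'$ is an independent copy of $V$. The same holds for their step versions, which we use below.

\medskip
(i) Let $\mathcal R$ be the identity, the increasing rearrangement or $\Pi$. Each map is $1$-Lipschitz in $L^2(\Lambda)$ and fixes nondecreasing functions. Since $q'\ge1/A$, the function $q+\sigma v$ is nondecreasing for Lipschitz $v$ and small $\sigma$. By density,
\[
\{\mathcal R(q+\sigma v_n)-q\}/\sigma\to v\qquad\text{whenever }v_n\to v\text{ in }L^2(\Lambda).
\]
By \eqref{eq:bahadur} and \eqref{eq:clt}, methods (a)--(c) all satisfy $(\hat q_X-q)/\sigma\Rightarrow V$. The map $t\mapsto(1-e^{-t})_+$ is Lipschitz, and it is differentiable at $q(p^+)-q(p^-)>0$. The delta method gives the limit \eqref{eq:normal}. This limit is a nonzero linear functional of $V$, because $p^+$ and $p^-$ range over disjoint intervals. As $V$ has full support in $L^2(\Lambda)$, the limit is nondegenerate.

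Let $\beta^{\rm h}$ be the estimator (d). Fix an integer $M$, and let $\lambda^M$ interpolate $\lambda$ linearly at $M+1$ equidistant points of $\Lambda$. W.h.p. the functions $w_i^\top\lambda^M$ are $O(h)$ and have slopes $O(Mh)=o(1)$. So $\beta+\lambda^M$ is feasible for (d). Apply \eqref{eq:curv} at the points $\lambda^M(p_j)$. The scores there are uniformly small by \eqref{eq:lip}, so the linear terms can be absorbed. Using also \eqref{eq:score}, we obtain w.h.p.
\begin{align*}
\av\chi(\|(\beta^{\rm h}-\beta-\lambda^M)(p_j)\|)
&\le C\av\|\Psi_{p_j}(\lambda^M(p_j))\|^2+C\delta^2\\
&\le C\av\|(\lambda^M-\lambda)(p_j)\|^2+o(\sigma^2).
\end{align*}
The last average has expectation at most $C\sigma^2/M$. Since $M$ is arbitrary, \eqref{eq:bahadur} gives
\[
\av\min\{1,\|\beta^{\rm h}(p_j)-\check\beta(p_j)\|^2\}=o_P(\sigma^2).
\]
As in \eqref{eq:plug}, the measures from (a) and (d) differ by $o_P(\sigma)$. The assertion about the risks follows from Fatou's lemma.

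\medskip
(ii) Take two disjoint subintervals of $\Lambda$. The average of $\Pi V$ on the right one is at least its average on the left one. The inequality is strict when $V$ is close to the function $p\mapsto p$, which has positive probability. Hence $\psi$ is strictly increasing.

In the original coordinates, the $l$th estimated slope is $\sqrt{12}\,\check\beta_l$ and the intercept is $w(0)^\top\check\beta$. Write $X^{(l)}$ for the coordinates of the new covariate $X$. Method (e) gives
\[
\hat q_X=\Pi(w(0)^\top\check\beta)+\sqrt{12}\sum_{l=1}^dX^{(l)}\,\Pi\check\beta_l.
\]
The random elements $X^{(l)}\Pi V_{n,l}$ are exchangeable, and their norms have bounded fourth moments. By \eqref{eq:clt}, their covariances tend to zero and their means tend to $\frac12\E\Pi V$. Their average thus converges in probability to $\frac12\E\Pi V$. Since $\Pi$ is positively homogeneous and $1$-Lipschitz, \eqref{eq:bahadur} and the Cauchy--Schwarz inequality give
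\begin{equation}\label{eq:slopes}
\sqrt{12}\sum_{l=1}^dX^{(l)}\,\Pi\check\beta_l=\frac d{\sqrt n}\{\psi+o_P(1)\}\qquad\text{in }L^2(\Lambda).
\end{equation}

Suppose that $\kappa<\infty$. As $\|w(0)\|\le2\sqrt d$, \eqref{eq:bahadur} gives $w(0)^\top\check\beta=q+O_P(\sigma)+o_P(d/\sqrt n)$ in $L^2(\Lambda)$. Therefore $\hat q_X\to q+\kappa\psi$ in probability in $L^2(\Lambda)$.

If $\kappa=\infty$, we use only that the isotonic intercept is nondecreasing. By \eqref{eq:slopes}, the difference $\hat q_X(p^+)-\hat q_X(p^-)$ then tends to infinity in measure under the product of $P$ and Lebesgue measure. In both cases, bounded convergence gives the stated limit of $\hat I(X)$. \qed

\end{document}
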